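\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\pa}[1]{\mathrm{pa}(#1)}
\renewcommand{\deg}{\mathrm{deg}}

\title{On the hardness of improving the flat probabilistic label tree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Probabilistic label trees (PLTs) split a classification problem with many labels into binary problems arranged in a tree. The cost of training a PLT depends on the tree chosen, and the main hardness theorem of \citet{BF19} states that deciding whether some tree meets a given cost bound is NP-complete.

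In this paper, we give a short, self-contained proof of this theorem. We compare every tree with the flat tree, in which all labels are children of the root. If each of the $n$ training examples has a relevant label, then the flat tree can be improved exactly when the label matrix has an all-zero submatrix with more than $n$ entries. This takes the trees out of the problem, and one factorization of a cubic then verifies a reduction from Clique. The proof also shows that it is already coNP-complete to decide whether the flat tree is optimal.
\end{abstract}

\section{Introduction}

When the number of labels is large, it is expensive to show every training example to a separate classifier for each label. Label trees avoid this by placing the labels in the leaves of a tree and sending each example to only some of the nodes. Hierarchical softmax~\citep{MB05} does so for multi-class data, and probabilistic label trees (PLTs)~\citep{J16} do so for multi-label data. \citet{BF19} measure the training cost of a PLT by the total number of times an example is used in a node. Their Theorem~2 states that the decision version of minimizing this cost over all trees is NP-complete.

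We give a simpler proof of that theorem. We begin by recalling the model and its cost (Section~\ref{sec:plt}). Next, by counting the edges of a tree, we determine when any tree at all is cheaper than the flat one (Section~\ref{sec:flat}). We then set up a reduction from Clique whose cost bound is one less than the cost of the flat tree (Section~\ref{sec:hardness}). At no point do we need to know the shape of an optimal tree. The only outside result we use is the NP-completeness of Clique~\citep{K72}.

The proof in Appendix~A of \citet{BF19} is the only earlier one we know of. It treats trees with one, two, and at least three internal nodes separately, using H\"older's inequality and three minimizations by differentiation. We keep its encoding of a graph: the clique takes two thirds of the nodes, the labels are arcs and self-loops, and the matrix is padded with all-ones rows. The tree built from a clique, the cubic that bounds its gain, and the argument for membership in NP also appear there. What is new is Lemma~\ref{lem:flat}, together with a choice of padding and cost bound that lets this lemma replace the whole case analysis. Finding a largest all-zero submatrix is the maximum edge biclique problem. \citet{P03} proved it NP-complete by a related reduction from Clique, which uses non-incidence of nodes and edges, as does the earlier reduction of \citet{Jo87} for balanced bicliques. We rely on neither result. Finally, \citet{G15} proved NP-hardness of a merging problem that corresponds to binary trees, whereas here the degrees are unrestricted.

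\section{Probabilistic label trees (PLTs)}
\label{sec:plt}

A training set with $n$ examples and $m$ labels is described by a \emph{label matrix} $\bY=[y_{i,j}]\in\{0,1\}^{n\times m}$, where $y_{i,j}=1$ means that label $j$ is relevant to example $i$. Let $\cT$ be the set of rooted trees whose leaves are the $m$ labels. For $T\in\cT$, we write $V_T$ for its set of nodes and $r$ for its root. For a node $v$, we write $\pa{v}$ for its parent, $\deg_v$ for its number of children, and $L(v)$ for the set of labels in its subtree.

Let $z_{i,v}=\bigvee_{j\in L(v)}y_{i,j}$. A PLT uses example $i$ in the root and in every other node $v$ with $z_{i,\pa{v}}=1$. Its \emph{training cost} is therefore defined as
\[
c(T,\bY)=\sum_{i=1}^n\Big(1+\sum_{v\in V_T\setminus\{r\}}z_{i,\pa{v}}\Big)\,.
\]
Let $R_v=\{i: z_{i,v}=0\}$ be the set of rows of $\bY$ that vanish on all columns in $L(v)$. Grouping the nodes by their parent gives
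\begin{equation}
\label{eq:cost}
c(T,\bY)=n+\sum_{v\in V_T}\deg_v\cdot(n-|R_v|)\,.
\end{equation}

\section{Training cost relative to the flat tree}
\label{sec:flat}

In the \emph{flat tree}, all $m$ labels are children of the root. If $\bY$ has no all-zero row, this tree costs $n(m+1)$. A \emph{zero submatrix} of $\bY$ is a product $R\times S$ of a set of rows and a set of columns such that $y_{i,j}=0$ for all $i\in R$ and $j\in S$. The following lemma is all that the reduction needs to know about trees.

\begin{lemma}
\label{lem:flat}
Let $\bY\in\{0,1\}^{n\times m}$ have no all-zero row, and let $m\ge2$. Then $c(T,\bY)<n(m+1)$ for some $T\in\cT$ if and only if $\bY$ has a zero submatrix with more than $n$ entries.
\end{lemma}

\begin{proof}
Take any $T\in\cT$, and let $I$ be the set of nodes that are neither the root nor a leaf. The degrees sum to the number of non-root nodes, which is $m+|I|$. Leaves have degree $0$, and $R_r=\emptyset$ because no row is all-zero. Hence (\ref{eq:cost}) becomes
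\begin{equation}
\label{eq:gain}
c(T,\bY)=n+n(m+|I|)-\sum_{v\in I}\deg_v|R_v|
=n(m+1)-\sum_{v\in I}\big(\deg_v|R_v|-n\big)\,.
\end{equation}
If $c(T,\bY)<n(m+1)$, then $\deg_v|R_v|>n$ for some $v\in I$. Since $|L(v)|\ge\deg_v$, the zero submatrix $R_v\times L(v)$ has more than $n$ entries.

Conversely, let $R\times S$ be a zero submatrix with $|R||S|>n$. Start from the flat tree and move the labels in $S$ under a new child $v$ of the root. Then $I=\{v\}$, $\deg_v=|S|$ and $R_v\supseteq R$, so by (\ref{eq:gain}) the cost is less than $n(m+1)$.
\end{proof}

\section{Hardness of minimizing the training cost}
\label{sec:hardness}

We state the two decision problems. The second is NP-complete~\citep{K72}.

\begin{definition}[PLT training cost]
The input is a label matrix $\bY$ and a number $w$. The question is whether some $T\in\cT$ satisfies $c(T,\bY)\le w$.
\end{definition}

\begin{definition}[Clique]
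The input is an undirected graph $G$ on $q$ nodes and an integer $1\le k\le q$. The question is whether $G$ has $k$ pairwise adjacent nodes.
\end{definition}

\begin{theorem}[\citealp{BF19}]
\label{thm:main}
PLT training cost is NP-complete.
\end{theorem}

\begin{proof}
Replacing a node that has a single child by that child deletes one nonnegative term of (\ref{eq:cost}) and leaves the others unchanged. So every yes-instance has a witness tree with at most $2m-1$ nodes, whose cost can be computed in polynomial time. Thus the problem is in NP. For hardness, let $(G,k)$ be an instance of Clique with $q$ nodes.

\paragraph{Reduction.}
Add to $G$ a set of $2q-k$ nodes adjacent to each other and to all nodes of $G$, and then add $k$ isolated nodes. The resulting graph $H$ has $3q$ nodes, and its clique number exceeds that of $G$ by $2q-k$. So $H$ has a $2q$-clique if and only if $G$ has a $k$-clique.

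The $m$ columns of $\bY$ are the ordered pairs $(a,b)$ of nodes of $H$ that are equal or adjacent. The number of rows and the cost bound are
\[
n=4q^3-1\,,\qquad w=n(m+1)-1\,.
\]
Each node $u$ of $H$ gives one row, which has a $1$ in column $(a,b)$ exactly when $u\in\{a,b\}$. The other $n-3q\ge0$ rows consist of ones. Since $3q\le m\le 9q^2$, the construction takes polynomial time.

\paragraph{Correctness.}
Row $u$ has a $1$ in column $(u,u)$, so no row is all-zero. By Lemma~\ref{lem:flat}, a tree of cost at most $w$ exists if and only if $\bY$ has a zero submatrix with at least $4q^3$ entries. We show that this happens if and only if $H$ has a $2q$-clique.

If $U$ is a $2q$-clique, then the $q$ nodes outside $U$ and the $4q^2$ pairs in $U\times U$ form a zero submatrix with $4q^3$ entries.

Conversely, let $R\times S$ be a zero submatrix with at least $4q^3$ entries. It uses no all-ones row, so $R$ is a set of nodes of $H$. Let $U$ be the set of the remaining nodes, and let $t=|U|$. No pair in $S$ contains a node of $R$, so $S\subseteq U\times U$ and
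\[
4q^3\;\le\;|R||S|\;\le\;(3q-t)\,t^2\;=\;4q^3-(t-2q)^2(t+q)\;\le\;4q^3\,.
\]
Equality holds throughout, which forces $t=2q$ and $S=U\times U$. Every pair in $U\times U$ is then a column of $\bY$, that is, $U$ is a $2q$-clique.
\end{proof}

\begin{remark}
Our bound $w$ is one less than the cost of the flat tree. Hence deciding whether the flat tree is optimal for a given label matrix is coNP-complete.
\end{remark}

\begin{remark}
Call $\deg_v|R_v|-n$ in (\ref{eq:gain}) the gain of $v$. For a graph on $N$ nodes, \citet{BF19} pad with $0.145N^3$ rows and ask for a total gain of order $N^3$. They must then rule out that several nodes reach this gain together, which is their case of three or more internal nodes.\footnote{In the June 2019 arXiv text, the last step of that case uses $0.145+1/\sqrt3-23/27>0.1$, but the left-hand side is about $-0.13$. The case therefore needs a different estimate; we do not claim that their construction fails. The proof above does not depend on this step.} We ask for a total gain of $1$, and any single node with positive gain already yields a clique.
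\end{remark}

\section{Conclusions and future work}

We proved that PLT training cost is NP-complete by asking only whether the flat tree can be improved. This question depends on one submatrix of $\bY$, so the structure of optimal trees plays no role.

Two natural questions lie beyond this argument. The optimal cost of our instances is $w+1$ whenever the answer is negative, and we obtain no constant-factor hardness of approximation. Also, like the original reduction, ours uses examples for which every label is relevant, so it does not cover data with a bounded number of labels per example.

\end{document}
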